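# A short proof that hitting probabilities define a metric on directed graphs and Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Fraiman, Marzuola, Mucha, Osting, and Weare attached a family of distances $d^\beta$ to every finite, irreducible Markov chain. They proved that $d^\beta$ is a metric for $1/2<\beta\le 1$, and that $d^{1/2}$ is a pseudo-metric which becomes a metric on a quotient chain. We give a short, self-contained proof of this theorem. The triangle inequality comes from a union bound over a round trip. The quotient statement follows because two states are at distance zero exactly when they lie on the same closed walks. A separate argument gives an exact formula for the distances in the quotient, which sharpens the known upper bound.

## 1. Introduction

### 1.1. Motivation

A random walk on a directed graph is usually not reversible, so it is not obvious how to extract a distance from it. Boyd et al. [3] did so using the probability that a walker reaches a target before coming back to its starting point.

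Two parts of their proof take real work. The triangle inequality is verified by calculating with rational functions of the transition probabilities of an auxiliary three-state chain. The statement about the quotient is reached through six lemmas, which order each degenerate class cyclically, divide the graph into segments, and collapse the classes one at a time. Here each of these parts is replaced by a brief direct argument.

### 1.2. Our contributions

Throughout, $P$ is an irreducible stochastic matrix on $[n]=\{1,\dots,n\}$, with chain $(X_t)_{t\ge0}$ and invariant distribution $\phi$. Neither reversibility nor aperiodicity is assumed. Write $\mathbf P_i$ for the law of the chain started at $i$, and set
$$
\tau_i=\inf\{t\ge1: X_t=i\},\qquad Q_{i,j}=\mathbf P_i[\tau_j<\tau_i]\quad(i\ne j).
$$
By irreducibility, all $\phi_i$ and $Q_{i,j}$ are positive and all $\tau_i$ are almost surely finite. The following identity is well known, and we reprove it below.

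**Lemma 1.1.** *For $i\neq j$, we have $\phi_iQ_{i,j}=\phi_jQ_{j,i}$.*

The distances of [3] are given by $d^\beta(i,i)=0$ and
$$
d^\beta(i,j)=-\log\left(\frac{\phi_i^{\beta}}{\phi_j^{1-\beta}}\,Q_{i,j}\right)\quad(i\neq j).
$$
For a partition of $[n]$ into classes, the *quotient chain* has the classes as its states and transition matrix
$$
P'_{U,V}=\frac1{\phi'_U}\sum_{x\in U}\sum_{y\in V}\phi_xP_{x,y},\qquad\text{where }\ \phi'_U=\sum_{x\in U}\phi_x. \tag{1.1}
$$
Summing $\phi'_UP'_{U,V}$ over $U$ shows that $\phi'$ is invariant for $P'$. Primed symbols always refer to this chain.

Our main purpose is to prove the following result, which is [3, Theorem 1.4]. It is stated there with $\beta\le1$, a restriction that neither proof needs.

**Theorem 1.2.** *Let $P$ be finite and irreducible. Then $d^\beta$ is a metric for every $\beta>1/2$, and $d^{1/2}$ is a pseudo-metric. The quotient chain for the relation $i\sim j\iff d^{1/2}(i,j)=0$ is irreducible, and its own distance $(d')^{1/2}$ is a metric.*

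Boyd et al. also estimate how much the quotient distorts distances [3, Theorem 2.15]. Our proof of Theorem 1.2 needs no such estimate, but we can compute the distortion exactly. From now on, a *class* is a class of $\sim$. We will see that the state at which the chain first enters a class is determined by its starting point. A class *separates* $i$ and $j$ if it contains neither and is entered at different states from $i$ and from $j$.

**Theorem 1.3.** *Let $P$ be finite and irreducible, and let $i\in U$ and $j\in V$ for distinct classes $U,V$. Let $w_1,\dots,w_c$ be representatives of the $c\geq 0$ classes that separate $i$ and $j$. Then*
$$
(d')^{1/2}(U,V)=d^{1/2}(i,j)+\frac12\log\big(|U||V|\big)+\log\left(1+\sum_{\ell=1}^c\frac{\phi_iQ_{i,j}}{\phi_{w_\ell}}\right),
$$
*and each of the $c$ summands lies in $(0,1]$.*

Thus the distance is unchanged if $|U|=|V|=1$ and $c=0$, and otherwise it strictly increases, by at most $\frac12\log(|U||V|)+\log(1+c)$. This gives the bounds of [3, Theorem 2.15], with $\log(1+c)$ in place of $c\log2$. That theorem also asserts that its upper bound is attained only for $c=0$. Section 3 shows that it can be attained for $c=1$.

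### 1.3. Relationship to other work

The distances, Theorem 1.2, the choice of quotient, and the reduction of the triangle inequality to Lemma 2.1 below are all due to [3]. We know of no other earlier proof of the theorem. Lemma 2.2 is a version of [3, Lemmas 2.6 and 2.8]. No result of [3] is assumed here.

Lemma 1.1 follows from a commute time identity in Aldous and Fill [1, Chapter 2]; see also [2, Proposition 2.1]. It expresses the symmetry of capacity [5, Lemma 2.3]. We prove it with the standard equilibrium potential, as found in [4, Section 11] and [5]. The relation (2.4) between the Laplacians of a chain and its quotient is also standard [5, Section 3].

Round trips are familiar from the theory of commute times [1, 4]. The relation of lying on the same cycles is known in compiler theory as *cycle equivalence* [6]. What we add is the use of these two notions to prove Theorem 1.2, together with the formula in Theorem 1.3.

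**Outline.** Sections 2.1 and 2.2 contain the whole proof of Theorem 1.2. Sections 2.3 and 2.4 are needed only for Theorem 1.3. Section 3 gives two examples, and Section 4 concludes.

## 2. Proofs and structural properties

A *walk* follows edges $x\to y$ with $P_{x,y}>0$. It is *closed* if it has positive length and ends where it starts. An *excursion from $i$* is the part of the chain between two consecutive visits to $i$. Successive excursions are independent and identically distributed, and each visits $j\neq i$ with probability $Q_{i,j}$.

### 2.1. Structure of the hitting probabilities

*Proof of Lemma 1.1.* Let $h(x)$ be the probability that the chain started at $x$ visits $i$ before $j$, counting time $0$, so that $h(i)=1$ and $h(j)=0$. Conditioning on the first step gives $(Ph)(x)=\mathbf P_x[\tau_i<\tau_j]$. This equals $1-Q_{i,j}$ at $i$, equals $Q_{j,i}$ at $j$, and equals $h(x)$ elsewhere. In terms of the standard basis vectors,
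$$
(I-P)h=Q_{i,j}\,e_i-Q_{j,i}\,e_j. \tag{2.1}
$$
Now multiply by $\phi^T$ and use $\phi^T(I-P)=0$. ∎

**Lemma 2.1.** *For distinct $i,j,k$, we have $Q_{i,k}Q_{k,j}\le Q_{i,j}$.*

*Proof.* The *round trip* $i\to k\to i$ is the chain started at $i$ and stopped at its first visit to $i$ after reaching $k$. By the strong Markov property, it visits $j$ with probability
$$
r=1-\mathbf P_i[\tau_k<\tau_j]\,\mathbf P_k[\tau_i<\tau_j].
$$
This is symmetric in $i$ and $k$, so the round trip $k\to i\to k$ also visits $j$ with probability $r$.

The trip $k\to i\to k$ contains the first excursion from $k$. The trip $i\to k\to i$ is made of excursions from $i$, and it includes the $(m+1)$st exactly when the first $m$ miss $k$. The first fact, and a union bound using the second, give
$$
Q_{k,j}\;\le\; r\;\le\;\sum_{m\ge0}(1-Q_{i,k})^m\,Q_{i,j}\;=\;\frac{Q_{i,j}}{Q_{i,k}}.\qquad∎
$$

### 2.2. Hitting probability metric

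*Proof of Theorem 1.2.* By Lemma 1.1, for $i\ne j$,
$$
d^\beta(i,j)=\frac12\log\frac1{Q_{i,j}Q_{j,i}}+\Big(\beta-\frac12\Big)\Big(\log\frac1{\phi_i}+\log\frac1{\phi_j}\Big). \tag{2.2}
$$
For $\beta\ge1/2$, both terms are symmetric and nonnegative, so the triangle inequality need only be checked on distinct states. The first term satisfies it by Lemma 2.1, and the second because $\log(1/\phi_k)\ge0$. Hence $d^\beta$ is a pseudo-metric. For $\beta>1/2$ the second term is positive, so $d^\beta$ is a metric.

It remains to treat the quotient. In any finite irreducible chain, $Q_{i,j}<1$ if and only if some closed walk contains $i$ and avoids $j$. So (2.2) gives
$$
d^{1/2}(i,j)=0\iff i\text{ and }j\text{ lie on exactly the same closed walks.} \tag{2.3}
$$
By (1.1), replacing each state by its class turns walks of $P$ into walks of $P'$. In particular, $P'$ is irreducible, and $(d')^{1/2}$ is a pseudo-metric.

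Let $U\ne V$ be classes. By (2.3), some closed walk contains all of one and none of the other. Its image is a closed walk of $P'$ through exactly one of $U$ and $V$. Applying (2.3) to $P'$ gives $(d')^{1/2}(U,V)>0$. ∎

### 2.3. Structure of the equivalence classes

We now prepare for Theorem 1.3. Distinct equivalent states have $Q_{i,j}=Q_{j,i}=1$, so $\phi$ is constant on each class by Lemma 1.1.

**Lemma 2.2.** *Let $W$ be a class and let $x\notin W$.*

*(a) All walks from $x$ that reach $W$ first meet it at the same state, denoted $g_W(x)$.*

*(b) Every walk from $g_W(x)$ to $x$ visits all of $W$.*

*(c) If $y\sim x$, then $g_W(y)=g_W(x)$.*

*Proof.* Take a walk from $x$, stopped when it first meets $W$, say at $a$. Appending any walk from $a$ to $x$ produces a closed walk, which contains $W$ by (2.3). So every walk from $a$ to $x$ visits all of $W$. Taking a shortest one shows that every other state of $W$ has a strictly shorter walk to $x$ than $a$ does. This determines $a$, proving (a) and (b).

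For (c), let $y\ne x$. It suffices to find a walk from one of $x,y$ to the other that avoids $W$. By (2.3), some closed walk $\gamma$ either contains $x,y$ and avoids $W$, or contains $W$ and avoids $x,y$. In the first case we are done.

In the second case, take a shortest walk from $W$ to $\{x,y\}$. By symmetry we may assume that it ends at $x$, and so avoids $y$. Continue from $x$ until first reaching $W$, and then return to the starting point along $\gamma$. This closed walk contains $x$, hence $y$. Only the middle piece can contain $y$, so that piece supplies the required walk. ∎

Set $g_W(x)=x$ for $x\in W$. The level sets of $g_W$ outside $W$ are the *segments* of [3].

### 2.4. Distances in the quotient chain

The idea is to correct the function $h$ of Section 2.1 so that it becomes constant on all classes at once.

*Proof of Theorem 1.3.* Put
$$
C=\phi_iQ_{i,j},\qquad C'=\phi'_UQ'_{U,V},\qquad L=\operatorname{diag}(\phi)(I-P).
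$$
We have $d^{1/2}(i,j)=\frac12\log(\phi_i\phi_j)-\log C$, and likewise in the quotient, where $\phi'_U=|U|\phi_i$ and $\phi'_V=|V|\phi_j$. So we must show that $C/C'=1+\sum_\ell C/\phi_{w_\ell}$, with each summand at most $1$.

If a function $f$ is constant on classes and induces $f'$ on the quotient, then (1.1) gives, for each class $Z$,
$$
(L'f')(Z)=\sum_{x\in Z}(Lf)(x). \tag{2.4}
$$
We apply this to
$$
f=h-\sum_W h\circ g_W,
$$
where the sum runs over all classes. Each $h\circ g_W$ agrees with $h$ on $W$ and is constant on every other class by Lemma 2.2(c). Thus $f$ is constant on classes.

A state outside $W$ has the same value of $g_W$ as all its out-neighbors, so $L(h\circ g_W)$ vanishes outside $W$. Its entries sum to zero because $\phi^T(I-P)=0$, and hence they sum to zero over every class. Also, $Lh=C(e_i-e_j)$ by (2.1) and Lemma 1.1. Therefore (2.4) yields $L'f'=C(e_U-e_V)$.

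The analogue $h'$ of $h$ in the quotient satisfies $L'h'=C'(e_U-e_V)$. Since $P'$ is irreducible, the kernel of $L'$ consists of the constants, so $f'-(C/C')h'$ is constant. Comparing its values at $U$ and $V$ gives
$$
\frac C{C'}=f(i)-f(j)=1+\sum_W\theta_W,\qquad \theta_W:=h(g_W(j))-h(g_W(i))\le1 .
$$

To evaluate $\theta_W$, write $a=g_W(i)$ and $b=g_W(j)$. If $a=b$, then $\theta_W=0$. If $W=U$, then $a=i$ and every walk from $b$ to $j$ visits $i$ by Lemma 2.2(b), so $h(a)=h(b)=1$. Similarly, $h(a)=h(b)=0$ if $W=V$. Only the separating classes remain.

For a separating class $W$, the strong Markov property gives three identities.

- Every walk from $i$ to $j$ meets $W$, since $a\neq b$, and it first does so at $a$. Hence $Q_{i,j}=Q_{i,a}(1-h(a))$.
- Every walk from $b$ to $j$ visits $a$, by Lemma 2.2(b). Hence $1-h(b)=\mathbf P_b[\tau_a<\tau_i]\,(1-h(a))$.
- An excursion from $a$ must visit $b$, and by Lemma 2.2(b) it cannot visit $i$ earlier. Hence $Q_{a,i}=\mathbf P_b[\tau_i<\tau_a]$.

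Combining these with Lemma 1.1, we obtain
$$
\theta_W=Q_{a,i}\,(1-h(a))=\frac{Q_{a,i}}{Q_{i,a}}\,Q_{i,j}=\frac{C}{\phi_a}.\qquad∎
$$

## 3. Examples

1. *Directed cycle.* Every $Q_{i,j}$ equals $1$, so Lemma 2.1 holds with equality. All states lie on the same closed walks, and the quotient has a single state.

2. *Directed cycle with two loops.* Take the cycle $i\to a\to j\to b\to i$, and let the chain stay put with probability $1/2$ at $i$ and at $j$. By (2.3), the classes are $\{i\}$, $\{j\}$, and $W=\{a,b\}$. The class $W$ separates $i$ and $j$, so $c=1$.

   Here $Q_{i,j}=Q_{j,i}=1/2$, so $d^{1/2}(i,j)=\log2$. The quotient chain moves from $W$ to $\{i\}$ or $\{j\}$ with equal probability. Both hitting probabilities therefore drop to $1/4$, and the distance becomes $\log4$. This agrees with Theorem 1.3, since $\phi_iQ_{i,j}=\phi_a=1/6$. The increase is exactly $c\log 2$, so the upper bound in [3, Theorem 2.15] need not be strict when $c=1$.

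## 4. Conclusion

For a finite irreducible chain, the metric theorem of [3] rests on three facts. Stationarity gives symmetry. A round trip is equally likely to visit a third state from whichever end it starts, which gives the triangle inequality. A closed walk that distinguishes two classes still distinguishes them in the quotient, which gives nondegeneracy there. The finer structure of the classes is needed only to compute the quotient distances.

## References

[1] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[2] V. Betz and S. Le Roux, *Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains*, Stochastic Process. Appl. 126 (2016). arXiv:1412.6979.

[3] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, B. Osting, and J. Weare, *A metric on directed graphs and Markov chains based on hitting probabilities*, SIAM J. Math. Data Sci. 3 (2021). arXiv:2006.14482.

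[4] P. G. Doyle and J. Steiner, *Commuting time geometry of ergodic Markov chains*, arXiv:1107.2612.

[5] A. Gaudillière and C. Landim, *A Dirichlet principle for non reversible Markov chains and some recurrence theorems*, Probab. Theory Related Fields 158 (2014). arXiv:1111.2445.

[6] R. Johnson, D. Pearson, and K. Pingali, *The program structure tree: Computing control regions in linear time*, Proc. ACM SIGPLAN Conference on Programming Language Design and Implementation, 1994.

Statement and section numbers in [2]–[5] refer to the arXiv versions.
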